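# Hölder functionals that are almost nowhere Hölder subdifferentiable

Claude

*Autonomous unpublished manuscript*

We ask how much Hölder continuity a functional needs in order to have α-Hölder subgradients, in the sense of Khanh and Luan, at almost every point. Let $0<\alpha<1$ and $n\geq2$. On $\mathbf R^n$ every Hölder degree $\beta>(n-1)\alpha/(n-\alpha)$ suffices. For every positive $\beta<(n-1)\alpha/\big(n-1+K(\alpha)(1-\alpha)\big)$ we construct a Hölder functional of degree β whose α-subgradient is empty almost everywhere. The constant $K(\alpha)$ is finite, does not depend on $n$, and tends to 1 as $\alpha\to1$. The value $K=1$ would make the two bounds equal.

Thus, for fixed α, the admissible loss of regularity is of order $1/n$. In an infinite dimensional separable Banach space with a nondegenerate Gaussian measure, no loss is admissible. The exact critical degree in $\mathbf R^n$ is not determined.

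## 1. Introduction

A generalized derivative is useful for a class of data only if it exists at enough points. For Lipschitz data this is ensured by Rademacher's theorem, on which Clarke [3] based his generalized gradients. For Hölder data Khanh and Luan [7] introduced the directional derivative

$$f_\alpha(z;v)=\limsup_{\lambda\downarrow0}\frac{f(z+\lambda v)-f(z)}{\lambda^\alpha}\tag{1}$$

and the *α-subgradient* $\partial_\alpha f(z)$, a set of odd homogeneous minorants of $f_\alpha(z;\cdot)$. Their main calculus rules and their results on constrained problems assume that the data are locally Hölder of the same degree α that appears in (1). The definitions make sense without this assumption, so one may ask how far the degree can be lowered before the subgradients disappear.

In one variable, Mozolyako and Nicolau [10] studied functions that are Hölder of degree α. They showed that the quotient in (1) can stay above a given positive constant only on a set of Hausdorff dimension less than one. In several variables, the related work concerns derivatives of order one. Haslam-Jones and Ward extended the Denjoy–Young–Saks theorem to Hadamard directional derivatives in the plane, and Zajíček [14] extended it to separable Banach spaces. Derivatives along rays, as in (1), behave worse. Besicovitch found a continuous function of two variables that violates the Denjoy relations, in suitable directions, on a set of positive measure (see [8]). Laczkovich and Matszangosz [8] constructed a continuous function with infinite derivatives in continuum many directions at each point of a set of positive measure.

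The last two examples are the closest to ours. They are stated for continuous functions and for order one. Our question requires both a power modulus of continuity and a power rate of descent, and concerns the relation between the two exponents.

Let $\beta_n(\alpha)$ be the supremum of those β for which some Hölder functional of degree β on $\mathbf R^n$ has an empty α-subgradient on a set that is not Lebesgue null. We prove that, for $0<\alpha<1$ and $n\geq2$,

$$\frac{(n-1)\alpha}{n-1+K(\alpha)(1-\alpha)}\ \leq\ \beta_n(\alpha)\ \leq\ \frac{(n-1)\alpha}{n-1+(1-\alpha)},\tag{2}$$

where $K(\alpha)\leq e^{C/\alpha}$ for an absolute constant $C$, and $K(\alpha)\to1$ as $\alpha\to1$. The upper bound is a short counting argument. The lower bound is the main result: in our examples, almost every $z$ has a direction $v$ with $f_\alpha(z;v)=-\infty$. In particular, for every $\beta<1$, a Hölder function of degree β in the plane can have an infinite one-sided directional derivative at almost every point.

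The examples come from iterating finite partitions of a planar strip, which we call patterns. One pattern serves for all α. It adapts Perron's tree [13], in the forms given by Cunningham [4] and Keich [6], and uses it in the spirit of Nikodym's linearly accessible sets [12]. A second pattern gives the sharp constant as $\alpha\to1$. It uses the sawtooth perturbations of convex integration [11]; compare also Buczolich's construction [2].

## 2. Hölder functionals and descent points

We fix $0<\alpha<1$. A functional $f$ on a normed space is *Hölder of degree* $\beta\in(0,1]$ if $|f(z)-f(z')|\leq C\|z-z'\|^\beta$ for some $C$ and all $z,z'$. It is *locally Hölder* if such an inequality holds near each point.

As in [7], $\partial_\alpha f(z)$ consists of all continuous odd functionals φ that are positively homogeneous of degree α, are bounded on the unit ball, and satisfy $\varphi\leq f_\alpha(z;\cdot)$. If this set is nonempty, $f$ is *α-subdifferentiable* at $z$. Note that $0\in\partial_\alpha f(z)$ if and only if $f_\alpha(z;v)\geq0$ for all $v$.

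DEFINITION 2.1. A point $z$ is an *α-descent point* of $f$ if $f_\alpha(z;v)=-\infty$ for some $v$.

At an α-descent point, $\partial_\alpha f(z)=\emptyset$.

In $\mathbf R^n$ we use the maximum norm, put $d=n-1$, and write $z=(x,y)\in\mathbf R\times\mathbf R^d$. The *ray from $z$ with slope* $s\in\mathbf R^d$ is $\{z+\lambda(1,s):\lambda>0\}$.

THEOREM 2.2. *Let $n\geq1$, and let $f$ be locally Hölder of degree $\beta>(n-1)\alpha/(n-\alpha)$ on $\mathbf R^n$. Then $0\in\partial_\alpha f(z)$ for almost every $z$.*

Proof. We may assume $\beta\leq\alpha$. With $\gamma=\alpha/\beta$, the hypothesis reads $d(\gamma-1)<1-\alpha$.

Up to translations, permutations and reflections of the coordinates, the exceptional set is a countable union of sets $E\subset[0,\varepsilon]^n$, $0<\varepsilon\leq1$, with the following property: every $z\in E$ has a slope $s(z)\in[-1,1]^d$ such that

$$f\big(z+\lambda(1,s(z))\big)\leq f(z)-\varepsilon\lambda^\alpha\qquad(0<\lambda\leq\varepsilon).$$

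Fix such a set. Let $C$ be a Hölder constant of $f$ on $[-2,2]^n$, and choose $\eta\in(0,1)$ with $C(2\eta)^\beta\leq\varepsilon/2$. For small $t>0$ put $\theta=\eta t^{\gamma-1}$.

Sort the points of $E$ first by the grid cube of side θ containing $s(z)$. With σ the centre of that cube, sort them further by the grid cube of side $t\theta$ containing $y-x\sigma$. This gives $O(\theta^{-d}(t\theta)^{-d})$ classes.

If $z,z'$ belong to one class and $\lambda=x'-x\geq t$, then

$$|y'-y-\lambda s(z)|\leq t\theta+\lambda\theta\leq2\eta\lambda^\gamma .$$

Hence $f(z')\leq f(z)-\varepsilon t^\alpha/2$. As $f$ is bounded on $E$, the first coordinates of a class are covered by $O(t^{-\alpha})$ intervals of length $2t$. So each class has outer measure $O(t^{1-\alpha}(t\theta)^d)$, and $E$ has outer measure $O(t^{1-\alpha-d(\gamma-1)})$. Let $t\to0$. ■

By the case $n=1$ and Fubini's theorem, a fixed direction can produce α-descent points of a Hölder functional only on a null set. In our examples the direction must therefore vary with the point.

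The next lemma allows us to work with discontinuous functions.

LEMMA 2.3. *Let $U\subset\mathbf R^n$ be open and nonempty, let $0<\beta\leq1$, and let $g:U\to[0,1]$. Suppose that almost every $z\in U$ is an α-descent point of $g$ and satisfies*

$$\sup_{z'\in U\setminus\{z\}}\frac{|g(z')-g(z)|}{|z'-z|^\beta}<\infty .\tag{3}$$

*Then there is a bounded Hölder functional of degree β on $\mathbf R^n$ for which almost every point is an α-descent point.*

Proof. The set where the supremum in (3) is at most $C$ is closed in $U$. For some $C$ it contains a compact set $E$ of positive measure consisting of α-descent points. Following McShane [9], put

$$g_0(z)=\max\Big\{0,\ \max_{e\in E}\big(g(e)-C|z-e|^\beta\big)\Big\}.$$

This functional is bounded, Hölder of degree β, and locally Lipschitz off $E$. Moreover $g_0\leq g$ on $U$, with equality on $E$. So every point of $E$ is an α-descent point of $g_0$.

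Let $E_1,E_2,\dots$ be the rational translates of $E$, and let $g_1,g_2,\dots$ be the corresponding translates of $g_0$. By Lebesgue's density theorem the $E_i$ cover almost all of $\mathbf R^n$. Put

$$\chi_1=1,\qquad\chi_i=\min\{1,\operatorname{dist}(\cdot,E_1\cup\dots\cup E_{i-1})\},\qquad f=\sum_{i\geq1}2^{-i}\chi_ig_i .$$

Then $f$ is bounded and Hölder of degree β.

Let $i$ be the first index with $z\in E_i$. The earlier terms of the series are Lipschitz near $z$. The later terms vanish at $z$, and their sum at $z'$ is at most $|z'-z|$. Therefore

$$f(z')-f(z)=2^{-i}\chi_i(z)\big(g_i(z')-g_i(z)\big)+O(|z'-z|).$$

Since $\chi_i(z)>0$, the point $z$ is an α-descent point of $f$. ■

## 3. Patterns and almost nowhere subdifferentiable functionals

Let $\Omega=[0,1)\times\mathbf R$.

DEFINITION 3.1. A *pattern of aperture* $\theta\in(0,1)$ is a partition of Ω into finitely many Borel sets, called *cells*, together with the data below. Each cell is invariant under $y\mapsto y+1$, and its boundary lies in a locally finite union of segments. Each cell $P$ has

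(i) an interval $[x_P,x_P+t_P)$, $0<t_P\leq1$, containing the first coordinates of its points;

(ii) a slope $s_P$ with $|s_P|\leq1-\theta$;

(iii) a *rank* $\rho(P)$ in a finite totally ordered set.

The ranks ρ have *weights* $\kappa_\rho>0$ with $\sum_\rho\kappa_\rho\leq1$. We require:

(D) If a ray starts in $P$ and has slope in $[s_P-\theta,s_P+\theta]$, then every other cell it meets has rank lower than $\rho(P)$.

Let $|P|$ be the area of $P\cap[0,1)^2$. With a pattern we associate the numbers

$$L=\sum_P|P|\log\frac1{t_P},\qquad H=\sum_P|P|\log\frac6{\kappa_{\rho(P)}},\qquad A=\log\frac1\theta .$$

The ranks will become ranges of values of a functional. Thus $L$ measures how soon a ray descends, $H$ how finely the values are divided, and $A$ how precisely the direction must be chosen.

PROPOSITION 3.2. *Let $n\geq2$. Suppose that a pattern satisfies $H<\alpha L$, and that*

$$0<\beta<\frac{d\alpha}{d+(1-\alpha)A/(L-H)} .$$

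*Then there is a bounded Hölder functional of degree β on $\mathbf R^n$ for which almost every point is an α-descent point.*

Proof. 1. *Parameters.* For $R\geq1$ put $L_R=L+\log R$ and $H_R=H+\log R$. The ratio $H_R/L_R$ increases with $R$, and equals α when $L_R=(L-H)/(1-\alpha)$. Taking $R>1$ slightly smaller than this value, we obtain

$$\beta(L_R+A/d)<H_R<\alpha L_R.\tag{4}$$

Call the sets $P+(m,0)$, $m=0,\dots,\lceil R\rceil$, *tiles*. Order the pairs $(m,\rho)$ by declaring a pair lower if its $m$ is larger, or if the $m$ agree and its rank is lower. There are at most $3R$ values of $m$. So we can assign to the pairs nonoverlapping intervals

$$[a-b,a+b]\subset[0,1],\qquad b=\kappa_\rho/(6R),$$

arranged in this order.

2. *Construction.* Fix vectors $\xi_1,\xi_2,\dots\in[0,1)^2$ and let $\Sigma=[0,1)\times\mathbf R^d$. Given $z=z_0\in\Sigma$, we define $z_k\in\Sigma$ inductively, using the coordinates of $y$ in turn.

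Write $z_{k-1}=(x,y)$, and let $j\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$. The point

$$\zeta_k=(X,Y)=R(x,y_j)+\xi_k$$

lies in a tile $P+(m,0)$, which we call the $k$-th tile of $z$. Put $z_k=(x^*,y^*)$, where

$$x^*=\frac{X-m-x_P}{t_P},\qquad y_j^*=\frac{Y-s_PX}{\theta t_P},\qquad y_i^*=\frac{Ry_i}{t_P}\quad(i\neq j).$$

Denote this cell by $P_k$, and the numbers assigned to $(m,\rho(P_k))$ by $a_k,b_k$. Define

$$T_k=\prod_{i\leq k}\frac{t_{P_i}}R,\qquad W_k=\prod_{i\leq k}b_i,\qquad g(z)=\sum_{k\geq1}W_{k-1}a_k .$$

Since $[a_i,a_i+b_i]\subset[0,1]$, we have

$$0\leq\sum_{i>k}W_{i-1}a_i\leq W_k\qquad(k\geq0).\tag{5}$$

Suppose that $z$ and $z'=z+(\lambda,e)$ have the same first $k-1$ tiles. Let $n_j\leq\lceil k/d\rceil$ be the number of these $k-1$ steps that use the coordinate $j$. Put $\sigma_j=\sum_{0\leq i<n_j}\theta^is_{P_{j+id}}$, so that $|\sigma_j|\leq1$. Induction gives

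$$z'_{k-1}-z_{k-1}=\frac1{T_{k-1}}\Big(\lambda,\ \big(\theta^{-n_j}(e_j-\lambda\sigma_j)\big)_{j=1}^d\Big).\tag{6}$$

In particular $|\lambda|<T_{k-1}$.

3. *Choice of the shifts.* Let the $\xi_k$ be independent and uniformly distributed, and fix $z$. The point $z_{k-1}$ depends only on $\xi_1,\dots,\xi_{k-1}$. Hence the $\zeta_k$, taken modulo $\mathbf Z^2$, are independent and uniformly distributed. By the strong law of large numbers, almost surely

$$T_k=e^{-kL_R+o(k)},\qquad W_k=e^{-kH_R+o(k)}.\tag{7}$$

Let Γ be the union of the boundaries of the tiles. The probability that $\operatorname{dist}(\zeta_k,\Gamma)<\delta$ is $O(\delta)$. By the Borel–Cantelli lemma, almost surely there is $c>0$ such that

$$\operatorname{dist}(\zeta_k,\Gamma)\geq ck^{-2}\quad\text{for all }k.\tag{8}$$

By Fubini's theorem we can fix the $\xi_k$ so that (7) and (8) hold for almost every $z$. Let $z$ be such a point in the interior of Σ. We check the two conditions of Lemma 2.3 at $z$.

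4. *The Hölder condition.* If all tiles of $z'\in\Sigma$ agree with those of $z$, then $g(z')=g(z)$. Otherwise let $k$ be the first index at which they differ. By (8), $|\zeta'_k-\zeta_k|\geq ck^{-2}$. So (6) gives

$$|z'-z|\geq\frac c{2Rk^2}\,\theta^{\lceil k/d\rceil}T_{k-1}=e^{-k(L_R+A/d)+o(k)}.\tag{9}$$

By (5), $|g(z')-g(z)|\leq W_{k-1}$. Now (7) and the first inequality in (4) imply (3).

5. *Descent.* Define a slope $s\in[-1,1]^d$ by

$$s_j=\sum_{i\geq0}\theta^is_{P_{j+id}},$$

and let $z'=z+\lambda(1,s)\in\Sigma$ with $\lambda>0$. Since $T_k\to0$, there is a first index $k$ at which the tiles of $z$ and $z'$ differ, and $\lambda<T_{k-1}$. By (9), $k\to\infty$ as $\lambda\to0$.

By (6), the point $\zeta'_k$ lies on the ray from $\zeta_k$ with slope $\theta^{-n_j}(s_j-\sigma_j)$, where $j\equiv k\pmod d$. This slope differs from $s_{P_k}$ by at most θ. By (D), the pair $(m,\rho)$ of the $k$-th tile of $z'$ is lower than that of $z$. Thus $a'_k+b'_k\leq a_k-b_k$, and (5) gives $g(z')\leq g(z)-W_k$. By (7) and the second inequality in (4),

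$$\frac{g(z')-g(z)}{\lambda^\alpha}\leq-\frac{W_k}{T_{k-1}^\alpha}\longrightarrow-\infty\qquad(\lambda\downarrow0).$$

Lemma 2.3 completes the proof. ■

It remains to construct patterns. The first construction makes $H/L$ arbitrarily small.

LEMMA 3.3. *There are absolute constants $c_1,C_1>0$ such that for every integer $T\geq10$ some pattern satisfies*

$$L\geq c_1\log T,\qquad H\leq C_1,\qquad A\leq C_1T^2 .$$

Proof. We work in the strip $S=[0,T)\times\mathbf R$ and shrink it at the end.

1. *The cones.* Put $M=T^2+5$, and for $r\geq16$ let

$$u_r=r^{-1/2},\qquad\delta_r=u_r-u_{r+1},\qquad w_r=2^{r-M}/150 .$$

Since $\delta_r=\frac12\int_r^{r+1}t^{-3/2}dt$ and $(16/20)^{3/2}>2/3$, we have

$$\tfrac23\delta_r\leq\delta_{r+i}\leq\delta_r\qquad(0\leq i\leq4).\tag{10}$$

For $16\leq r\leq M$ and $j\in\mathbf Z$, say that the interval $I=[jw_r,(j+1)w_r)$ has *generation* $r$ and *colour* $j\bmod150$. For $r\leq q\leq M$, let $m_q$ be the midpoint of the interval of generation $q$ containing $I$. Define

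$$\ell_I(x)=m_r+x\sum_{q=r}^{M-1}u_{q+1}(m_{q+1}-m_q),$$

$$V_I=\{(x,y):|y-\ell_I(x)|\leq w_r(xu_r-1)\}.$$

The set $V_I$ is a cone with vertex at $x=\sqrt r$. The slope of its axis $\ell_I$ is less than $1/2$ in modulus. Its *head* is the part where $x<\sqrt{r+4}$. Below we write $u=1/x$.

2. *If $r<M$ and $J\supset I$ has generation $r+1$, then the part of $V_I$ outside its head lies in $V_J$.* On this part $u\leq u_{r+4}$, so $u_{r+1}-u\geq2\delta_r$ by (10). Also

$$\ell_I(x)-\ell_J(x)=(m_r-m_{r+1})(1-xu_{r+1}),\qquad|m_r-m_{r+1}|=w_r/2 .$$

Hence

$$\frac{|y-\ell_J(x)|}x\leq w_r\Big(\delta_r+\frac32(u_{r+1}-u)\Big)\leq w_{r+1}(u_{r+1}-u),$$

as required.

3. *Distinct heads of the same colour and the same generation $r<T^2$ are disjoint.* Summation by parts gives

$$\frac{\ell_I(x)}x=(u-u_r)m_r+\sum_{q=r}^{M-1}\delta_qm_q+u_Mm_M .$$

Let $I'=I+Nw_r$, where $N\geq150$ is an integer. Then $m'_q\geq m_q$ for all $q$, and $m'_q-m_q\geq(N-16)w_r$ for $r\leq q\leq r+4$. For $u_{r+4}\leq u\leq u_r$ it follows that

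$$\frac{\ell_{I'}(x)-\ell_I(x)}{xw_r}\geq N\delta_{r+4}-16(u_r-u_{r+5})\geq\Big(\frac23N-80\Big)\delta_r\geq20\delta_r .$$

Each head has half-width at most $4xw_r\delta_r$, so the two heads are disjoint.

4. *The pattern.* Consider the family consisting of $S$ and all cones $V_I+(i,0)$, where $i=0,\dots,T-1$ and $I$ has generation $r<T^2$. Give $S$ the highest rank. The rank of a cone is its generation together with its colour. Larger generations are lower, and the colours within a generation are ordered arbitrarily.

Assign each point of $S$ to the member of lowest rank containing it. Cones of generation at least $T^2$ do not meet $S$. So by step 2, a point can be assigned to a cone only if it lies in its head. Heads of equal rank are disjoint: for equal $i$ by step 3, and for different $i$ because

$$\sqrt{r+4}-\sqrt r\leq2/\sqrt r\leq1/2 .$$

The assignment is therefore unambiguous. It is also compatible with $y\mapsto y+1$. A cell is the set of points assigned to one member of the family or to its vertical integer translates.

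Let $s_P$ be the slope of the axis of the cone, or 0 for the member $S$. Put $\theta=2^{-M}/(150T)$. Then $\theta\leq w_ru_r$, so a ray that starts in a cone, with slope within θ of the axis, remains in that cone. Its points are assigned to the same cone or to a member of lower rank. This proves (D).

5. *The estimates.* The heads of generation $r$ occupy a fraction of $S$ that is at most

$$\frac2{\sqrt r}\cdot2\big(\sqrt{1+4/r}-1\big)\leq8r^{-3/2}.$$

Give the highest rank the weight $1/2$, and each rank of generation $r$ the weight $1/(150r^2)$. The weights sum to less than 1, and

$$H\leq\log12+\sum_{r\geq16}8r^{-3/2}\log(900r^2)<\infty .$$

The heads of generation 16 and colour 0 are disjoint, and those with $i\leq T-5$ lie in $S$. They occupy a fraction of $S$ that is at least

$$c_1=\frac1{300}\int_4^{\sqrt{20}}2\Big(\frac x4-1\Big)dx>0 .$$

Now shrink the plane by the factor $1/T$. Slopes and area fractions are unchanged. We can take $t_P=1$ for the highest cell and $t_P=1/T$ for all others. Hence $L\geq c_1\log T$. Finally, $A=M\log2+\log(150T)=O(T^2)$. ■

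The second construction loses almost nothing against the count in Theorem 2.2. Each of its steps multiplies the rate of descent by $1+\eta$, and the range of admissible slopes by $1-\eta$.

LEMMA 3.4. *For every $\varepsilon>0$ some pattern satisfies $A\leq(1+\varepsilon)(L-H)$.*

Proof. Fix $\eta\in(0,1)$ and put $\theta_k=(1-\eta)^k$ and $D_k=(1+\eta)^k$. Let $N$ be so large that $\eta D_N\geq4$. The *rate* of an affine function $F$ at the slope $s$ is $-\partial_xF-s\,\partial_yF$.

1. *Nested triangles.* We construct piecewise affine, possibly discontinuous, functions $F_0\geq\dots\geq F_N$ on Ω and families of sets $\mathcal T_0,\dots,\mathcal T_N$. All are invariant under $y\mapsto y+1$ and have finitely many pieces per period. We take $\mathcal T_0=\{\Omega\}$. For $k\geq1$, the family $\mathcal T_k$ consists of disjoint closed triangles, each inside a member of $\mathcal T_{k-1}$.

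Each $\Delta\in\mathcal T_k$ will have a rational number $a_\Delta$ and an interval $\Theta_\Delta=[s_\Delta-\theta_k,s_\Delta+\theta_k]\subset[-1,1]$ such that:

(a) $F_k$ is affine on Δ, with rate $D_k$ at $s_\Delta$ and rate at least $\eta D_k$ throughout $\Theta_\Delta$;

(b) $F_k\geq a_\Delta$ on Δ, while $F_k<a_\Delta$ at every point of $\Omega\setminus\Delta$ on a ray from Δ with slope in $\Theta_\Delta$.

Start with $F_0=-x$, $a_\Omega=-1$ and $s_\Omega=0$.

Let $\Delta\in\mathcal T_k$, $k<N$. By (a), the rate of $F_k$ on Δ is $D_k+\sigma(s-s_\Delta)$ with $|\sigma|<D_k/\theta_k$. The numbers $\pm D_k/\theta_k-\sigma$ have opposite signs. So there is a continuous periodic sawtooth function $\psi_\Delta$ with these two slopes and minimum 0. Its period will be the reciprocal of a large integer. Put

$$F_{k+1}=\max\{F_k-\psi_\Delta(y-s_\Delta x),\ a_\Delta\}\quad\text{on }\Delta,$$

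and $F_{k+1}=F_k$ outside the members of $\mathcal T_k$. The affine pieces of the first function in the maximum have rates

$$D_k\Big(1\pm\frac{s-s_\Delta}{\theta_k}\Big).\tag{11}$$

These are nonnegative on $\Theta_\Delta$. Therefore:

(c) within Δ, the function $F_{k+1}$ is nonincreasing along every ray with slope in $\Theta_\Delta$.

Up to a null set, $\Delta\cap\{F_{k+1}>a_\Delta\}$ is a union of open convex polygons $U$ on which $F_{k+1}$ is affine with one of the rates (11). They fill as large a fraction of Δ as we wish if the period of $\psi_\Delta$ is small. Using the sign that occurs in (11), put

$$\Theta_U=s_\Delta\pm\eta\theta_k+[-\theta_{k+1},\theta_{k+1}]\subset\Theta_\Delta .$$

The rate on $U$ equals $D_{k+1}$ at the midpoint of $\Theta_U$. It is at least $2\eta D_k\geq\eta D_{k+1}$ throughout $\Theta_U$.

Consider the closed triangles in $U$ that are cut from a cone $p+\{\lambda(1,s):\lambda\geq0,\ s\in\Theta_U\}$ by a level line $F_{k+1}=a$ with $a$ rational. They are all homothetic. By Vitali's covering theorem, finitely many disjoint ones fill as large a fraction of $U$ as we wish. These triangles, with the data $\Theta_U$ and $a$, form $\mathcal T_{k+1}$.

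Property (a) has been checked. For (b), a ray with slope in $\Theta_U$ leaves such a triangle through its side on the level line, and immediately afterwards $F_{k+1}<a$. By (c), this persists while the ray is in Δ. Beyond Δ we have $F_{k+1}\leq F_k<a_\Delta<a$. This completes the induction. We make the choices so that $\mathcal T_N$ fills at least the fraction $1-\eta$ of Ω.

2. *Monotonicity.* Put $F=F_N$. Then $-1\leq F\leq0$, and $F\geq a_\Delta$ on every Δ. For $z\in\Omega$, let its *depth* $k$ be the largest index such that $z$ lies in a member $\Delta(z)$ of $\mathcal T_k$. If $k<N$, then $F(z)=F_{k+1}(z)$.

Let $z'\in\Omega$ lie on a ray from $z$ with slope in $\Theta_{\Delta(z)}$. Since $F\leq F_i$ for all $i$, properties (a)–(c) give

$$F(z')\leq F(z),\qquad\text{and}\qquad F(z')<a_{\Delta(z)}\leq F(z)\ \text{ if }z'\notin\Delta(z).\tag{12}$$

3. *The pattern.* Let $q$ be a common denominator of the finitely many numbers $a_\Delta$. We first cut each $\Delta\in\mathcal T_N$ into short pieces.

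Extend $F|_\Delta$ to an affine function $G$ on the plane, and consider the bands $\{i\leq qG<i+1\}$, $i\in\mathbf Z$. A cone with slopes in $\Theta_\Delta$ and vertex on the line $qG=i+1$ meets the corresponding band in a triangle, which we call a *tooth*. Place teeth along each band at spacing twice their base. The rest of the band consists of trapezoids. A ray with slope in $\Theta_\Delta$ that enters a tooth stays there until it leaves the band.

By (a), the projection of a tooth on the $x$-axis has length at most $\tau=1/(q\eta D_N)$. That of a trapezoid has length at most $3\tau$. We raise the depth of the points of Δ lying in teeth to $N+1$, keeping $\Delta(z)=\Delta$.

Put two points in the same cell if they have the same $\Delta(z)$, $\lfloor qF(z)\rfloor$ and $\lfloor qx\rfloor$, and, when $\Delta(z)\in\mathcal T_N$, lie in the same tooth or trapezoid. Unite cells that are vertical integer translates of each other. Take $s_P=s_{\Delta(z)}$ and $\theta=\theta_N$. Order the cells first by

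$$m(z)=\lfloor qF(z)\rfloor-\lfloor qx\rfloor,$$

and for equal $m(z)$ regard greater depth as lower. There are at most $2q(N+2)$ ranks, and we give each the weight $1/(2q(N+2))$.

To check (D), take $z,z'$ as in (12). Then $m(z')\leq m(z)$. If equality holds, both integer parts are unchanged. Since $qa_{\Delta(z)}$ is an integer, (12) then forces $z'\in\Delta(z)$. By the nesting of the triangles and the property of the teeth, $z'$ either lies in the cell of $z$ or has greater depth. This proves (D).

4. *The estimates.* We can take $t_P=4\tau$ for cells inside members of $\mathcal T_N$, and $t_P=1/q$ for the others. Thus

$$L\geq\log q+(1-\eta)\log\frac{\eta D_N}4,\qquad H=\log\big(12q(N+2)\big),\qquad A=N\log\frac1{1-\eta}.$$

Consequently

$$L-H\geq(1-\eta)N\log(1+\eta)-\log\frac{48(N+2)}\eta .$$

The assertion follows on choosing first η small and then $N$ large. ■

THEOREM 3.5. *There are an absolute constant $C$ and a function $K$ on $(0,1)$ with*

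$$1\leq K(\alpha)\leq e^{C/\alpha},\qquad\lim_{\alpha\to1}K(\alpha)=1,$$

*that has the following property. If $0<\alpha<1$, $n\geq2$ and*

$$0<\beta<\frac{(n-1)\alpha}{n-1+K(\alpha)(1-\alpha)},$$

*then there is a bounded Hölder functional $f$ of degree β on $\mathbf R^n$ for which almost every point is an α-descent point. In particular, $\partial_\alpha f(z)=\emptyset$ almost everywhere.*

Proof. Let $K(\alpha)$ be the infimum of $A/(L-H)$ over all patterns with $H<\alpha L$. The functional $f$ is then given by Proposition 3.2. Comparison with Theorem 2.2 shows that $K(\alpha)\geq1$.

In Lemma 3.3 take the least integer $T\geq10$ with $\alpha c_1\log T\geq C_1+1$. Then $H<\alpha L$ and $L-H\geq1$. Hence $K(\alpha)\leq C_1T^2\leq e^{C/\alpha}$.

The pattern of Lemma 3.4 has $H<L$, so it satisfies $H<\alpha L$ for all α close enough to 1. For these α we get $K(\alpha)\leq1+\varepsilon$. ■

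COROLLARY 3.6. *The bounds (2) hold for $0<\alpha<1$ and $n\geq2$. For fixed α, the numbers $n(\alpha-\beta_n(\alpha))$ lie between two positive constants. For fixed $n\geq2$,*

$$\lim_{\alpha\to1}\frac{1-\beta_n(\alpha)}{1-\alpha}=\frac n{n-1}.$$

Proof. Theorems 2.2 and 3.5 give (2), and the other two assertions follow from (2) by direct calculation. ■

COROLLARY 3.7. *For every $\beta\in(0,1)$ there is a Hölder function of degree β on $\mathbf R^2$ that has, at almost every point, a one-sided directional derivative equal to $-\infty$.*

Proof. Apply Theorem 3.5 with α close to 1. If the quotient in (1) tends to $-\infty$, so does the ordinary difference quotient. ■

## 4. Applications in optimization

The optimization problems of [7] are posed in Banach spaces. There the critical degree can be found exactly. A Gaussian measure is *nondegenerate* if every nonzero continuous linear functional has positive variance.

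THEOREM 4.1. *Let $X$ be an infinite dimensional separable Banach space, and let $0<\alpha<1$.*

a) *If $f$ is locally Hölder of degree α, then $0\in\partial_\alpha f(z)$ almost everywhere with respect to every nondegenerate Gaussian measure on $X$.*

b) *For every $\beta\in(0,\alpha)$ there is a bounded Hölder functional $f$ of degree β on $X$ such that, with respect to every nondegenerate Gaussian measure, almost every $z$ is an α-descent point and so has $\partial_\alpha f(z)=\emptyset$.*

Proof. Let μ be a nondegenerate Gaussian measure.

a) We use two standard facts [1, Chapters 2 and 3]: the Cameron–Martin space of μ is dense in $X$, and translations by its elements carry μ to equivalent measures. Choose a countable set $V$ in this space that is dense in $X$.

For $v\in V$, the set $Z_v=\{z:f_\alpha(z;v)<0\}$ is Borel. By Theorem 2.2 with $n=1$, the set $\{\lambda:z+\lambda v\in Z_v\}$ is Lebesgue null for every $z$. Fubini's theorem gives $\mu(Z_v-\lambda v)=0$ for some λ, and so $\mu(Z_v)=0$.

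The Hölder condition near $z$ gives $|f_\alpha(z;v)-f_\alpha(z;v')|\leq C\|v-v'\|^\alpha$. Hence $f_\alpha(z;\cdot)\geq0$ whenever $z\notin\bigcup_{v\in V}Z_v$.

b) Since $K(\alpha)$ does not depend on $n$, Theorem 3.5 applies to α and β once $n$ is large. Let $f_0$ be the resulting functional on $\mathbf R^n$. Take a continuous linear surjection $\pi:X\to\mathbf R^n$ and put $f=f_0\circ\pi$.

If $\pi z$ is an α-descent point of $f_0$, then $z$ is one of $f$. The image of μ under π is a nondegenerate Gaussian measure on $\mathbf R^n$, so it vanishes on Lebesgue null sets. ■

REMARK 4.2. The inclusion $0\in\partial_\alpha f(z)$ is necessary for a local minimum [7, Proposition 2.19]. For the data of Theorems 2.2 and 4.1 a), this test rejects only a null set of points. For the functionals of Theorems 3.5 and 4.1 b), it rejects almost every point. This remains true after adding any functional that is locally Hölder of degree α, because such a perturbation preserves α-descent points.

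The same alternative holds for the inequality $g_\alpha(z;v)<0$, on which the normality condition of [7, Remark 3.6] rests. For a constraint functional $g$ of the first kind it has a solution $v$ almost nowhere. For one of the second kind it has a solution almost everywhere.

REMARK 4.3. The words "almost every" in Theorems 3.5 and 4.1 b) cannot be replaced by "every". For a bounded continuous $f$ on a Banach space, Ekeland's principle [5] gives a dense set of points $z$ such that $f(z')\geq f(z)-C_z\|z'-z\|$ for all $z'$. At these points $0\in\partial_\alpha f(z)$.

REMARK 4.4. We have not found $\beta_n(\alpha)$ exactly for any fixed $n\geq2$ and $\alpha<1$. In particular, we do not know whether the upper bound in (2) is ever an equality. For fixed $n$ and small α the two bounds are far apart.
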